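# Peer Effects without Network Data: Which Network Does a Penalty Select?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a peer network is estimated from the covariance of outcomes, a continuum of networks fits equally well, and the penalty chooses among them. We ask when it chooses correctly. Call a network reciprocal if it is symmetric after rescaling its rows, as every row-normalized undirected network is. With equal error variances, a nonnegative, strongly connected network is selected by the ridge penalty if and only if it is reciprocal, at any density. No other smooth separable penalty selects all such networks. The $L_{1,1}$ and $L_{1,2}$ penalties rank the truth last among row-normalized alternatives, and they can be inconsistent at bounded degree. With $R$ latent factors and arbitrary loadings, the squared diameter of the identified set is of order $R$ in the worst case. A convex estimator attains the minimax rate $\sqrt{\log N/T}+R/N$ per agent over a wide range of sample sizes. Finally, under a sign condition that can be checked in the data, the undirected linear-in-means model is identified even when every agent has a different unknown error variance.

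## 1 Introduction

A growing literature tries to learn who influences whom from panel data alone. Manresa (2016) and de Paula, Rasul and Souza (2025) do so with exogenous, time-varying covariates. Griffith and Peng (2021), henceforth GP, dispense with covariates. They attribute covariance in outcomes to a network and a few latent factors, and they estimate both by Gaussian likelihood with $L_{1,1}$ and $L_{1,2}$ penalties.

That likelihood is flat in many directions. Even without factors and with equal error variances, a nonnegative, strongly connected network on $N$ agents shares its covariance matrix with a family of dimension $(N-1)(N-2)/2$. At the village size in GP's main simulation, this dimension is 15,576. The penalty therefore determines the estimate even in an infinitely long panel. In this paper, we ask which network a penalty selects, and whether any penalty selects the right one.

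The answer turns on reciprocity. Applied work, including GP's simulations, typically builds the influence matrix by row-normalizing a matrix of ties. When ties are undirected, the result is symmetric up to an unknown rescaling of its rows. We show that such a network uniquely minimizes the *largest eigenvalue* of the residual covariance matrix, and we characterize all networks with this property. It follows that the truth has the smallest sum of squared weights among all networks that fit. Thus the ridge penalty selects it. The same fact gives it the *largest* $L_{1,1}$ and $L_{1,2}$ norms among the row-normalized networks that fit.

Our results go beyond existing ones in three ways. First, they cover mutual influence of unequal strength, for all parameter values. Equal variances are known to identify acyclic networks (Peters and Bühlmann, 2014; Loh and Bühlmann, 2014). Drton, Hollering and Wu (2023) obtain generic results for some cyclic graphs but exclude mutual links. Rayas, Anguluri and Dasarathy (2022) treat symmetric matrices with known error covariance, and Han, Rajan and Leus (2026) also give conditions for the symmetric case. Theorem 1 identifies a single class containing all acyclic networks, all stable symmetric networks, and all row-normalized undirected networks.

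Second, our bounds with latent factors need neither sparsity nor restrictions on the loadings. Decomposition methods rely on sparsity together with incoherence or limited spikiness (Chandrasekaran, Parrilo and Willsky, 2012; Agarwal, Negahban and Wainwright, 2012). Third, Theorem 4 identifies the peer effect, the network and all $N$ error variances together. The variance methods of Graham (2008) and Rose (2017) take the groups or the network as observed.

Our starting identity is a form of the weighted Procrustes principle. For *given* weights, that principle is known in quantum detection (Belavkin, 1975; Eldar and Forney, 2001), and Francis, Hansen and Tong (2025) use it to choose a rotation in structural VARs. Here the weights are unknown features of the network, and the absence of self-links makes it unnecessary to know them. Jin et al. (2024) show that $L_1$ penalties can fail in acyclic models. Our estimator begins by removing principal components, as in Fan, Liao and Mincheva (2013).

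Section 2 sets up the model, and Section 3 gives the main results. Section 4 treats latent factors, known groups and unequal variances. Section 5 covers estimation, and Section 6 discusses what remains open. Proofs are in the Appendix.

## 2 Model Set-up

### 2.1 Base

We use GP's model. The outcomes of $N$ agents in periods $t=1,\dots,T$ satisfy

$$y_t=\Gamma y_t+\eta f_t+u_t. \tag{1}$$

Here $\Gamma_{ij}$ is the influence of $j$ on $i$, and $\eta$ is an $N\times R$ matrix of loadings.

**Assumption 1.**

[1] $\Gamma$ has zero diagonal and spectral radius less than one.

[2] $f_t$ and $u_t$ have mean zero and are uncorrelated, $\mathbb E[f_tf_t']=I_R$, and $U=\mathbb E[u_tu_t']$ is diagonal and positive definite.

**Assumption 2.** $U=\sigma^2I$ for an unknown $\sigma>0$.

Assumption 2 is the variance restriction built into GP's estimator. We maintain Assumption 1 throughout, and Assumption 2 everywhere except Section 4.3.

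### 2.2 What is Observed

Write $B=I-\Gamma$ and $\Lambda=B^{-1}\eta$. For identification, the researcher observes

$$\Sigma=\mathbb E[y_ty_t']=\Sigma^0+\Lambda\Lambda',\qquad \Sigma^0=B^{-1}U(B')^{-1}.$$

By the Woodbury formula, there is an $N\times R$ matrix $Z$ such that

$$K=\Sigma^{-1}=B'U^{-1}B-ZZ'. \tag{2}$$

For estimation, the researcher observes $S=T^{-1}\sum_ty_ty_t'$. Let $G$ denote a candidate network, meaning any matrix with zero diagonal. A penalized likelihood estimator minimizes

$$\operatorname{tr}\big(S\,\Sigma(G,\sigma,\eta)^{-1}\big)+\log\det\Sigma(G,\sigma,\eta)+p(G). \tag{3}$$

GP's penalty is

$$p(G)=\lambda_{1,1}\|G\|_{1,1}+\lambda_{1,2}\|G\|_{1,2}^2, \tag{4}$$

where $\|G\|_{1,1}=\sum_{i,j}|G_{ij}|$ and $\|G\|_{1,2}^2=\sum_i(\sum_j|G_{ij}|)^2$.

### 2.3 The Role of the Penalty: A Simple Example

Take three agents and no factors. In the first model, each agent puts weight $5/16$ on each of the others, and $\sigma=1$. In the second, the agents form a directed cycle with weight $3/5$, and $\sigma=16/15$. In both, $K$ has eigenvalue $(3/8)^2$ on the vector of ones $\mathbf 1$ and $(21/16)^2$ on its orthogonal complement. The covariance matrices are therefore equal, but the penalties are not.

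| Network | $L_{1,1}$ | Squared $L_{1,2}$ | Sum of squares |
|---|---|---|---|
| Triangle | 1.875 | 1.172 | 0.586 |
| Directed cycle | 1.800 | 1.080 | 1.080 |

Reversing the cycle also leaves $\Sigma$ unchanged, and this remains so after adding any number of isolated agents. Thus GP's Lemma 1 and Theorem 1 need a further restriction, however sparse the network is. Their argument treats $B'U^{-1/2}$ as the symmetric square root of $B'U^{-1}B$, but that matrix need not be symmetric.

## 3 Identification

In this section $R=0$ unless we say otherwise.

### 3.1 Definitions

We write $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The largest absolute entry is $\|\cdot\|_{\max}$, and the largest absolute row sum is $\|\cdot\|_\infty$. We write $A\preceq A_1$ when $A_1-A$ is positive semidefinite.

**Definition 1.** The *equivalence class* $\mathcal E(\Gamma)$ is the set of zero-diagonal $G$ such that $I-G=cQB$ for some $c>0$ and orthogonal $Q$. A penalty *selects* $\Gamma$ if $\Gamma$ is its unique minimizer on $\mathcal E(\Gamma)$.

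These are exactly the networks that reproduce $\Sigma$, and they do so with error scale $c\sigma$. When there are factors, $(G,c\sigma,cQ\eta)$ still reproduces $\Sigma$.

**Definition 2.** A network $\Gamma$ is

[1] *reciprocal* if there are $e_1,\dots,e_N>0$ with $\Gamma_{ij}e_j=\Gamma_{ji}e_i$ for all $i,j$;

[2] *block-reciprocal* if the subnetwork induced on each strongly connected component is reciprocal.

Part [1] is the detailed balance condition for Markov chains. The leading example is the undirected linear-in-means model

$$\Gamma=\beta D^{-1}W,\qquad 0\le\beta<1, \tag{5}$$

where $W$ is symmetric and nonnegative with zero diagonal, and $D$ is the diagonal matrix of its row sums $d_i>0$. Here $e_i\propto1/d_i$. Reciprocity also allows a different positive $\beta_i$ for each agent. Part [2] adds arbitrary one-way influence between components, so it includes every acyclic network.

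### 3.2 Two Lemmas

**Lemma 1.** Let $\Gamma$ be reciprocal, $E=\operatorname{diag}(e_i)$ and $\Omega=B^{-1}E$. Then $\Omega$ is symmetric and positive definite, and every matrix $C$ with unit diagonal satisfies

$$\operatorname{tr}\big[(C-B)\Omega(C-B)'\big]=\operatorname{tr}\big[\Omega(C'C-B'B)\big]. \tag{6}$$

*Proof.* See Appendix. □

The left side of Equation (6) is a squared distance between networks. The right side is linear in $C'C$, which is what the covariance matrix reveals up to scale.

**Lemma 2.** Let $\Gamma$ be nonnegative and strongly connected. The map $\Psi(G,\tau)=\tau(I-G)'(I-G)$ into the symmetric matrices has surjective derivative at $(\Gamma,\tau)$ for every $\tau>0$. Near $\Gamma$, the set $\mathcal E(\Gamma)$ is a manifold of dimension $(N-1)(N-2)/2$.

*Proof.* See Appendix. □

### 3.3 Main Results

**Theorem 1.** The true network is the unique solution of

$$\min_{G:\ \operatorname{diag}G=0}\ \lambda_{\max}\big((I-G)\Sigma(I-G)'\big) \tag{7}$$

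if and only if it is block-reciprocal. The minimum is then $\sigma^2$. In particular, $(\Gamma,\sigma)$ is globally identified within the block-reciprocal class.

*Proof.* See Appendix. □

Problem (7) is convex and requires no knowledge of the degrees, the components or their order. Replacing the largest eigenvalue by the trace gives least squares, which suffers from simultaneity bias. Theorem 1 says exactly when the largest eigenvalue recovers the structural coefficients.

The link to penalties is short. If $G\in\mathcal E(\Gamma)$ has error scale $\tilde\sigma$, its value in (7) is $\tilde\sigma^2$. Taking traces in $(I-G)'(I-G)=\tilde\sigma^2K$ gives

$$\|G\|_F^2=\tilde\sigma^2\operatorname{tr}K-N. \tag{8}$$

So the network with the least noise is also the one with the least Frobenius norm.

**Theorem 2.**

[1] The ridge penalty $\|G\|_F^2$ selects every block-reciprocal network.

[2] If a nonnegative, strongly connected $\Gamma$ is even a local minimizer of $\|G\|_F^2$ on $\mathcal E(\Gamma)$, then it is reciprocal.

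[3] Let $N\ge3$, and let the restriction of $\phi:\mathbb R\to\mathbb R$ to $[0,1)$ be continuously differentiable. If $\sum_{i\ne j}\phi(G_{ij})$ selects every reciprocal network with positive off-diagonal entries, then $\phi(x)=\phi(0)+cx^2$ on $[0,1)$ for some $c>0$.

*Proof.* See Appendix. □

Part [3] asks only for a one-sided derivative at zero. It therefore rules out the lasso, the elastic net, SCAD and MCP.

**Corollary 1.** Let $\Gamma$ be nonnegative, strongly connected and reciprocal. Fix $N$, and suppose $S\to\Sigma$ almost surely. If $p(G)=\lambda_T\|G\|_F^2$ with $0<\lambda_T\to0$, the minimizers of Criterion (3) converge to $\Gamma$ almost surely.

*Proof.* See Appendix. □

### 3.4 Mixed-Norm Penalties

Call an undirected graph a *household graph* if its agents are partitioned into cliques of size at least three, and members of a clique have the same neighbors outside it. A ring of three-person households is an example with degree eight, however long the ring.

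**Proposition 1.** Let $\Gamma$ have the form (5) with $\beta>0$.

[1] If $G\in\mathcal E(\Gamma)\setminus\{\Gamma\}$ is nonnegative with a common row sum $\tilde\beta<1$, then $\tilde\beta<\beta$. Hence $\|G\|_{1,1}<\|\Gamma\|_{1,1}$ and $\|G\|_{1,2}<\|\Gamma\|_{1,2}$.

[2] If $W$ is the adjacency matrix of a connected household graph, such a $G$ exists. Moreover, a fixed neighborhood of $\Gamma$ contains no minimizer of Criterion (3) with Penalty (4). This holds for every data set, every $R$, and all $\lambda_{1,1},\lambda_{1,2}\ge0$ that are not both zero.

*Proof.* See Appendix. □

No rule for choosing the tuning parameters can repair the failure in Part [2]. We do not claim that mixed norms fail on every sparse network, and GP report good link recovery in their long-panel simulations.

## 4 Extensions and Special Cases

### 4.1 Latent Factors

Fix $\bar\beta\in(0,1)$ and $\kappa\ge1$, and put $a=8\kappa^2/(1-\bar\beta)$.

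**Definition 3.**

[1] $\mathcal G$ is the set of reciprocal networks with $\|\Gamma\|_\infty\le\bar\beta$ whose weights can be chosen with $1\le e_i\le\kappa$.

[2] $\mathcal C$ is the convex set of zero-diagonal $G$ with $\|G\|_\infty\le\bar\beta$ and $\|G'\|_\infty\le\kappa\bar\beta$.

Since $|\Gamma_{ij}|\le\kappa|\Gamma_{ji}|$ on $\mathcal G$, we have $\mathcal G\subset\mathcal C$. In Model (5), $\kappa$ bounds the ratio of the largest degree to the smallest. Density is unrestricted.

**Theorem 3.**

[1] Suppose $\Gamma\in\mathcal G$ and $G\in\mathcal C$ generate the same $\Sigma$, each with at most $R$ factors and its own error scale. If $\|G\|_F\le\|\Gamma\|_F$, then
$$\|G-\Gamma\|_F^2\le aR.$$

[2] If $2R\le N$, two networks in $\mathcal G$ at squared distance $2\bar\beta^2R$ generate the same $\Sigma$ with $R$ factors each.

*Proof.* See Appendix. □

Part [1] bounds the error of the network that ridge selects from $\mathcal C$. It also applies to any two observationally equivalent members of $\mathcal G$, once they are ordered by norm. The bound does not depend on $N$ or on the loadings.

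To express it in links, consider unweighted graphs in Model (5) with degrees in $[d/\kappa,d]$ and peer effects in $[\beta_0,\bar\beta]$, where $\beta_0>0$. Each ordered pair on which two graphs disagree adds at least $\beta_0^2/d^2$ to their squared distance. If the true graph has $m$ ordered links, then $d\le\kappa m/N$, and so

$$\frac{\text{disagreements}}{m}\le\frac{a\kappa^2}{\beta_0^2}\cdot R\cdot\text{density}.$$

Thus all but a vanishing share of links are identified when density is $o(1/R)$. This is the order in GP's density condition. Here it restricts only the network itself, whereas theirs also counts pairs who influence a common agent.

The order cannot be improved uniformly over loadings. A partition into $R$ equal cliques has density about $1/R$, and its $\Sigma^0$ is a multiple of $I$ plus a positive semidefinite matrix of rank $R$. Any two such partitions generate the same $\Sigma$ when each takes the other's rank-$R$ term as its factor component.

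### 4.2 Known Groups

Known groups restore exact identification.

**Proposition 2.** Suppose the agents form known groups with no links across them, and the loadings in each group have rank $R$. Then $(\Gamma,\sigma,\eta\eta')$ is identified within the block-reciprocal class if either

[1] there are at least three groups, or

[2] there are two groups and $R=1$.

*Proof.* See Appendix. □

The recovery of the factor component in Part [1] is the classical argument of Anderson and Rubin (1956). In Part [2], cross-group covariances leave a scale undetermined, and Theorem 1 fixes it. GP's group condition calls for $2R+1$ groups.

### 4.3 Unequal Variances

We now drop Assumption 2. For connected $W$, Model (5) has $\binom N2-1$ network parameters, one peer effect and $N$ variances. This equals the number of distinct entries of $\Sigma$, so there are no spare moments.

**Theorem 4.** Let $R=0$, and suppose every entry of $\Sigma^{-1}\mathbf 1$ is nonnegative. Then at most one pair $(\Gamma,U)$, with $\Gamma$ of the form (5) and $U$ diagonal, generates $\Sigma$. In particular, $\beta$ is identified, including when it is zero.

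*Proof.* See Appendix. □

The hypothesis can be checked from the covariance matrix. In terms of primitives, it says

$$\sum_i\Gamma_{ij}\,U_{jj}/U_{ii}\le1\quad\text{for all }j.$$

For example, it holds on every regular graph with $\beta=0.25$ when error variances differ by at most a factor of four. With three known groups, the proof of Proposition 2 recovers $\Sigma^0$ without Assumption 2. Theorem 4 can then be applied to $\Sigma^0$ in the presence of factors.

## 5 Estimation

### 5.1 Algorithm

Problem (7) is sensitive to a single strong factor, and to sampling noise when $T<N$. We therefore remove the leading principal components and replace the largest eigenvalue by a maximum over weight matrices that are spread across agents.

**Algorithm 1.**

*Set-up.* The inputs are $S$ and the bounds $R$, $\bar\beta$ and $\kappa$. Let
$$\mathcal H=\{H\succeq0:\ \operatorname{tr}H=1,\ \|H\|_\infty\le a/N\}.$$

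*Step 1.* Form $\hat S$ by setting the $R$ largest eigenvalues of $S$ to zero.

*Step 2.* Let $\hat\Gamma$ be any minimizer over $\mathcal C$ of
$$\Phi(G)=\max_{H\in\mathcal H}\operatorname{tr}\big[H(I-G)\hat S(I-G)'\big].$$

Step 2 is a convex program, because $\Phi$ is a maximum of convex quadratics. It has no penalty level to tune and does not require $\sigma$.

### 5.2 Rate of Convergence

**Theorem 5.** Let the $u_t$ be independent $N(0,\sigma^2I)$ vectors, with $N\ge2$ and $T\ge\log N$.

[1] There is a constant $c_1=c_1(\bar\beta,\kappa)$ such that, for every $\Gamma\in\mathcal G$ and arbitrary loadings and factors,
$$\frac1N\,\mathbb E\|\hat\Gamma-\Gamma\|_F^2\le c_1\left(\sqrt{\frac{\log N}{T}}+\frac RN+\frac RT\right).$$

[2] Fix $\delta\in(0,1)$. Suppose $T\le N^{2-\delta}$, $2R\le N$ and $N\ge N_0(\bar\beta,\delta)$. Let the $f_t$ be independent standard normal vectors, independent of the errors. There is a constant $c_2=c_2(\bar\beta,\delta)>0$ such that every estimator $\check\Gamma$ satisfies
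$$\sup_{\Gamma\in\mathcal G,\ \eta}\ \frac1N\,\mathbb E\|\check\Gamma-\Gamma\|_F^2\ge c_2\left(\sqrt{\frac{\log N}{T}}+\frac RN\right).$$

*Proof.* See Appendix. □

In the range of Part [2], Algorithm 1 is minimax up to constants whenever $R\le\sqrt{T\log N}$ or $T\ge N$. The first term is the familiar rate for precision matrices with bounded row sums (Cai, Liu and Zhou, 2016). Passing from the covariance matrix to the network therefore costs nothing in rate.

For the unweighted graphs of Section 4.1, declare a link when $\hat\Gamma_{ij}>\beta_0/(2d)$. The expected number of mistakes is then a vanishing share of the true links whenever $T\gg d^2\log N$ and $\min(N,T)\gg Rd$.

## 6 Discussion

When only covariances are observed, the penalty is an identifying assumption. For nonnegative, strongly connected networks, the assumption behind ridge is exactly reciprocity, and a bounded number of latent factors causes only a bounded error on $\mathcal G$. A penalty that favors sparsity can reject the truth even when the truth is sparse.

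Several questions remain open. We have not determined whether the sign condition in Theorem 4 or the term $R/T$ in Theorem 5 can be removed. We have not characterized the networks that mixed norms do select. Our results are theoretical, and the numerical performance of Algorithm 1 remains to be studied.

## A Proofs

### Lemma 1

*Proof.* Reciprocity says that $BE$ is symmetric. So $E^{-1/2}(BE)E^{-1/2}$ is symmetric and similar to $B$. Its eigenvalues are real, and they are positive because $\Gamma$ has spectral radius below one. Hence $BE$ and $\Omega=E(BE)^{-1}E$ are symmetric and positive definite.

Since $\Omega B'=E$, and $C$ and $B$ have unit diagonals,
$$\operatorname{tr}(C\Omega B')=\operatorname{tr}E=\operatorname{tr}(B\Omega B').$$
Expanding the left side of (6) gives the result. □

### Lemma 2

*Proof.* The derivative sends $(\dot G,\dot\tau)$ to $\dot\tau B'B-\tau(B'\dot G+\dot G'B)$. Its inner product with a symmetric matrix $M$ is

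$$\dot\tau\operatorname{tr}(BMB')-2\tau\operatorname{tr}(\dot G'BM). \tag{A.1}$$

Suppose the second term vanishes for every zero-diagonal $\dot G$. Then $BM$ is a diagonal matrix $E$, and $EB'=BMB'$ is symmetric. Thus $\Gamma_{ij}e_j=\Gamma_{ji}e_i$ and $\operatorname{tr}(BMB')=\operatorname{tr}E$.

If $e_j\ne0$ and $\Gamma_{ij}>0$, then $e_i$ is nonzero and has the sign of $e_j$. By strong connectivity, either $E=0$ or all $e_i$ have the same strict sign.

If (A.1) vanishes identically, then also $\operatorname{tr}E=0$, so $E=0$ and $M=0$. The derivative is therefore surjective, and the fiber of $\Psi$ is locally a manifold of dimension $N(N-1)+1-N(N+1)/2$. On the fiber, $\tau=\operatorname{tr}\Psi/(N+\|G\|_F^2)$ is a smooth function of $G$, so the fiber projects diffeomorphically to $\mathcal E(\Gamma)$ near $\Gamma$. □

### Theorem 1

*Proof.* The objective equals $\sigma^2$ at $\Gamma$. With $C=I-G$, it is at most $\sigma^2$ exactly when $\|CB^{-1}\|_{op}\le1$, or equivalently $C'C\preceq B'B$.

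**Step 1: Sufficiency.** We show that this inequality forces $C=B$, by induction on the number of strongly connected components. With one component, the right side of (6) is nonpositive, so $C=B$.

Otherwise, choose a component $V$ that influences no one in its complement $J$, so that $B_{JV}=0$. The $V$ block of the inequality reads
$$C_{VV}'C_{VV}+C_{JV}'C_{JV}\preceq B_{VV}'B_{VV}.$$
The network $\Gamma_{VV}$ is reciprocal, and its eigenvalues are among those of $\Gamma$. The one-component case gives $C_{VV}=B_{VV}$, and then $C_{JV}=0$. Therefore
$$CB^{-1}=\begin{bmatrix}I&X\\0&C_{JJ}B_{JJ}^{-1}\end{bmatrix}$$
for some $X$. Every row of this matrix has length at most one, so $X=0$. The lower block has norm at most one, so it equals $I$ by induction.

**Step 2: Necessity.** Let $V$ be a component that is not reciprocal. Consider the linear space of diagonals of $AB_{VV}$, as $A$ ranges over skew-symmetric matrices. By Gordan's theorem, this space either contains a strictly positive vector or is orthogonal to some nonzero $e\ge0$.

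In the second case, $\operatorname{tr}(AB_{VV}E)=0$ for every skew-symmetric $A$, so $\Gamma_{ij}e_j=\Gamma_{ji}e_i$ on $V$. Then $e_j>0$ and $\Gamma_{ij}\ne0$ imply $e_i>0$. Strong connectivity makes $e$ strictly positive, which contradicts the choice of $V$.

So some $AB_{VV}$ has a positive diagonal. Let $Q$ equal $\exp(sA)$ on $V$ and the identity elsewhere, with $s>0$ small. The diagonal part $\Delta$ of $QB$ exceeds one on $V$ and equals one elsewhere. The matrix $C=\Delta^{-1}QB$ has unit diagonal, and
$$C\Sigma C'=\sigma^2\Delta^{-2}\preceq\sigma^2I.$$
Since $\Delta\ne I$, we have $C\ne B$. Hence $\Gamma$ is not the unique solution. □

### Theorem 2

*Proof.* **Part [1].** By Theorem 1, every other member of $\mathcal E(\Gamma)$ has $\tilde\sigma>\sigma$. Apply (8).

**Part [2].** By (8), the point $(\Gamma,\sigma^{-2})$ locally maximizes $\tau$ subject to $\Psi(G,\tau)=K$. By Lemma 2, there is a symmetric Lagrange multiplier $M$ for which (A.1) equals $\dot\tau$ identically. As in that proof, $E=BM$ is diagonal and satisfies $\Gamma_{ij}e_j=\Gamma_{ji}e_i$. Now $\operatorname{tr}E=1$, so every $e_i$ is positive.

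**Part [3].** Fix $x,y\in(0,1)$. Let $W$ be symmetric with zero diagonal, $W_{13}=x$, $W_{23}=y$, and weight $\epsilon>0$ on every other pair. Set $e_1=e_2=2$, all other $e_j=1$, and $\Gamma_{ij}=W_{ij}/e_j$. For small $\epsilon$, this network is reciprocal and has row sums below one.

Let $A$ be skew-symmetric and supported on the first three agents, with $A_{12}=1$, $A_{23}=\epsilon/y$ and $A_{31}=\epsilon/x$. Then
$$(AB)_{ii}=-e_i^{-1}\sum_kA_{ik}W_{ik}=0,\qquad B'(AB)+(AB)'B=0.$$
By Lemma 2, $AB$ is tangent to $\mathcal E(\Gamma)$. The first-order condition for selection is
$$\sum_{i\ne j}\phi'(\Gamma_{ij})(AB)_{ij}=0.$$
As $\epsilon\to0$, the first two rows of $AB$ tend to $(0,1,-y,0,\dots)$ and $(-1,0,x,0,\dots)$, and the other rows tend to zero. The two terms in $\phi'(0)$ cancel, leaving $x\phi'(y)=y\phi'(x)$. Hence $\phi(x)=\phi(0)+cx^2$. Finally, $c>0$ by Part [1], since $\Gamma$ is not isolated in $\mathcal E(\Gamma)$. □

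### Corollary 1

*Proof.* Take $T$ large enough that $S$ is positive definite. Up to a constant, the criterion is $\ell(\Psi(G,\tau))+\lambda_T\|G\|_F^2$, where
$$\ell(M)=\operatorname{tr}(SM)-\log\det(SM)-N\ge0.$$
Its sublevel sets are compact, since they bound $G$ and confine $\Psi$ to a compact set of positive definite matrices. So minimizers $(\hat G,\hat\tau)$ exist.

By Lemma 2, there are $(G_T,\tau_T)\to(\Gamma,\sigma^{-2})$ with $\Psi(G_T,\tau_T)=S^{-1}$. Therefore
$$\ell(\Psi(\hat G,\hat\tau))+\lambda_T\|\hat G\|_F^2\le\lambda_T\|G_T\|_F^2.$$
It follows that $\Psi(\hat G,\hat\tau)\to K$ and $\limsup\|\hat G\|_F\le\|\Gamma\|_F$. Every limit point of $\hat G$ lies in $\mathcal E(\Gamma)$, and it equals $\Gamma$ by Theorem 2. □

### Proposition 1

*Proof.* **Part [1].** Computing $\mathbf 1'K\mathbf 1$ in both models gives $(1-\beta)/\sigma=(1-\tilde\beta)/\tilde\sigma$. Theorem 1 gives $\tilde\sigma>\sigma$, so $\tilde\beta<\beta$. A nonnegative matrix with common row sum $b$ has $L_{1,1}$ norm $Nb$ and $L_{1,2}$ norm $\sqrt N\,b$.

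**Part [2].** Members of a household $V$ have a common degree $d_V$. With $w=\beta/d_V$, we have $B_{VV}=(1+w)I-w\mathbf 1\mathbf 1'$. Every other column of $B$ is constant on the rows in $V$.

Let $\Pi$ be a cyclic shift on $V$, and put $Q_V=\exp(\theta_V(\Pi-\Pi'))$. This matrix is orthogonal, fixes $\mathbf 1$, and has a constant diagonal $q(\theta_V)$. Since $|V|\ge3$, we have $\Pi\ne\Pi'$, so $q(\theta_V)<1$ for small $\theta_V>0$. Multiplying the rows in $V$ by $Q_V$ changes only $B_{VV}$, whose diagonal becomes $1-(1+w)(1-q(\theta_V))$.

For small $\epsilon>0$, continuity lets us choose small angles $\theta_V$ that make all these diagonals equal to $1-\epsilon$. Collect the blocks into $Q$, and define
$$I-\tilde\Gamma=QB/(1-\epsilon).$$
Then $\tilde\Gamma\in\mathcal E(\Gamma)$ is nonnegative and has the same support as $\Gamma$. Its common row sum is $1-(1-\beta)/(1-\epsilon)<\beta$.

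Apply Lemma 2 at $\tilde\Gamma$. Every $G$ sufficiently near $\Gamma$ has some $\tilde G\in\mathcal E(G)$ near $\tilde\Gamma$, and both norms of $\tilde G$ are strictly smaller than those of $G$. Write $I-\tilde G=c\tilde Q(I-G)$. Replacing $(G,\sigma,\eta)$ by $(\tilde G,c\sigma,c\tilde Q\eta)$ preserves the likelihood and strictly lowers the penalty. □

### Theorem 3

*Proof.* We first record bounds that hold for $\Gamma\in\mathcal G$, $G\in\mathcal C$ and $C=I-G$:

$$\Omega\succeq\tfrac12I,\quad \|\Omega\|_\infty\le\frac{\kappa}{1-\bar\beta},\quad \|C\|_\infty\le2,\quad \|C'\|_\infty\le2\kappa,\quad \|C\|_{op}^2\le4\kappa. \tag{A.2}$$

The first follows from $\|\Omega^{-1}\|_\infty=\|E^{-1}B\|_\infty\le2$, and the second from the Neumann series for $B^{-1}$. Here and below we use $\|M\|_{op}^2\le\|M\|_\infty\|M'\|_\infty$.

**Part [1].** Let $X=C'C-B'B$, and let tildes mark the parameters that accompany $G$. By (2),
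$$X=(\tilde\sigma^2-\sigma^2)K+\tilde\sigma^2\tilde Z\tilde Z'-\sigma^2ZZ'.$$
If $\tilde\sigma\le\sigma$, then $X$ has at most $R$ positive eigenvalues. Otherwise it has at most $R$ negative eigenvalues. All its eigenvalues lie in $[-4\kappa,4\kappa]$, and $\operatorname{tr}X=\|G\|_F^2-\|\Gamma\|_F^2\le0$. In either case, the positive part $X_+$ has trace at most $4\kappa R$. By (6) and (A.2),
$$\tfrac12\|G-\Gamma\|_F^2\le\operatorname{tr}(\Omega X)\le\|\Omega\|_{op}\operatorname{tr}X_+\le\frac{4\kappa^2R}{1-\bar\beta}.$$

**Part [2].** Compare the empty network with $R$ disjoint pairs of mutual weight $\bar\beta$, using the same $\sigma$. For the latter, $\Sigma^0-\sigma^2I=P_+-P_-$, where $P_+$ and $P_-$ are positive semidefinite of rank $R$. Give the empty network the factor component $\Lambda\Lambda'=P_+$, and give the paired network $P_-$. The covariance matrices then agree. □

### Proposition 2

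*Proof.* For distinct groups $k$ and $l$, the block $\Sigma_{kl}=\Lambda_k\Lambda_l'$ has rank $R$. So any competing model also has full-rank loadings in every group.

**Part [1].** For distinct $k,l,m$, we have $\Lambda_k\Lambda_k'=\Sigma_{kl}\Sigma_{ml}^+\Sigma_{mk}$, where $+$ denotes the Moore–Penrose inverse. This identifies $\Lambda\Lambda'$, and hence $\Sigma^0$. Theorem 1 identifies $(\Gamma,\sigma)$, and $\eta\eta'=B\Lambda\Lambda'B'$.

**Part [2].** A competing model has $\tilde\Lambda_1=c\Lambda_1$ and $\tilde\Lambda_2=\Lambda_2/c$. Label the groups so that $c^2\ge1$. Then $\tilde\Sigma^0_{11}\preceq\Sigma^0_{11}$ and $\Sigma^0_{22}\preceq\tilde\Sigma^0_{22}$.

If $\sigma\le\tilde\sigma$, then
$$B_{11}\tilde\Sigma^0_{11}B_{11}'\preceq\sigma^2I\preceq\tilde\sigma^2I.$$
Theorem 1, applied to group 1 of the competing model, gives $B_{11}=\tilde B_{11}$ and $\sigma=\tilde\sigma$. Hence $c^2=1$. If $\tilde\sigma\le\sigma$, use group 2 with the models exchanged. In both cases $\Lambda\Lambda'$ is identified, and we conclude as in Part [1]. □

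### Theorem 4

*Proof.* Suppose two models, indexed by $k=1,2$, generate $K$. Put $L_k=D_k-\beta_kW_k$ and $V_k=D_kU_kD_k$. Then $L_k$ is symmetric and positive definite, $V_k$ is diagonal, and

$$K=L_kV_k^{-1}L_k,\qquad (L_k\mathbf 1)_i=(1-\beta_k)(L_k)_{ii}. \tag{A.3}$$

The pair $(L_k,V_k)$ determines $(\Gamma_k,U_k)$. Multiplying $W_k$ by $c>0$ multiplies $L_k$ by $c$ and $V_k$ by $c^2$, without changing the model.

**Step 1: Reduction to a connected network.** Since $V_k=L_kK^{-1}L_k$,

$$L_k=K^{1/2}\big(K^{-1/2}V_kK^{-1/2}\big)^{1/2}K^{1/2}. \tag{A.4}$$

By (A.3) and (A.4), the matrices $L_1$, $L_2$ and $K$ have the same irreducible diagonal blocks. We treat each block separately, and so may assume that $L_1$ and $L_2$ are irreducible.

If $V_2$ is proportional to $V_1$, rescale so that they are equal. Then (A.4) shows that the models coincide. Suppose instead that they are not proportional. Rescale so that $\Delta=V_2-V_1$ is nonnegative and nonzero, with $\Delta_{ii}=0$ for some $i$.

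**Step 2: The diagonal entry weakly rises.** The matrix square root preserves the positive semidefinite order (Bhatia, 1997, Ch. V). By (A.4), $X=L_2-L_1\succeq0$. In particular, $(L_2)_{ii}\ge(L_1)_{ii}$.

**Step 3: The row sum strictly falls.** Let $F_k=L_kV_k^{-1}$. Using (A.3),
$$F_2X+XF_1'=L_2(V_1^{-1}-V_2^{-1})L_1=F_2\Delta F_1'.$$
So $Y=\Delta F_1'-X$ solves $F_2Y+YF_1'=\Delta(F_1')^2$. Both $F_k$ have positive eigenvalues, so this Sylvester equation has a unique solution. Since $(F_1')^2=V_1^{-1}K$, that solution is
$$Y=\int_0^\infty \exp(-sF_2)\,\Delta\,\exp(-sF_1')\,V_1^{-1}K\,ds.$$
Each $-F_k$ is irreducible with nonnegative off-diagonal entries, so both exponentials are entrywise positive for $s>0$. The vector $K\mathbf 1$ is nonnegative and nonzero. Thus $Y\mathbf 1$ is strictly positive. Row $i$ of $\Delta F_1'$ vanishes, so $(X\mathbf 1)_i=-(Y\mathbf 1)_i<0$.

**Step 4: Contradiction.** Steps 2 and 3 give
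$$(1-\beta_2)(L_2)_{ii}<(1-\beta_1)(L_1)_{ii}\le(1-\beta_1)(L_2)_{ii}.$$
Hence $\beta_2>\beta_1$. Exchanging the models and rescaling again gives $\beta_1>\beta_2$, a contradiction. □

### Theorem 5

*Proof.* Rescaling the data does not change Algorithm 1, so take $\sigma=1$.

**Step 1: Curvature of the population criterion.** Define $\Phi^0$ as $\Phi$ with $\Sigma^0=(B'B)^{-1}$ in place of $\hat S$. Then $\Phi^0(\Gamma)=1$.

For $G\in\mathcal C$, let $C=I-G$, $M=C'C$ and $H_G=C\Omega C'$. By (A.2),
$$\|H_G\|_\infty\le a/2,\qquad N/2\le\operatorname{tr}H_G\le aN/2.$$
Hence $H_G/\operatorname{tr}H_G\in\mathcal H$. Expanding $(M-B'B)\Sigma^0(M-B'B)\succeq0$ gives $M\Sigma^0M-M\succeq M-B'B$. By (6),
$$\operatorname{tr}\big[H_G(C\Sigma^0C'-I)\big]=\operatorname{tr}\big[\Omega(M\Sigma^0M-M)\big]\ge\tfrac12\|G-\Gamma\|_F^2.$$
Therefore

$$\Phi^0(G)-\Phi^0(\Gamma)\ge\frac{\|G-\Gamma\|_F^2}{aN}. \tag{A.5}$$

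**Step 2: Removing the factors.** Let $Y$ be the $N\times T$ data matrix. Let $Y^0$ have columns $B^{-1}u_t$, and put $S^0=Y^0(Y^0)'/T$. Let $\hat Y$ be $Y$ with its $R$ leading singular components removed, so that $\hat S=\hat Y\hat Y'/T$.

Since $Y-Y^0$ has rank at most $R$, the Eckart–Young theorem gives $\|\hat Y\|_{op}\le\|Y^0\|_{op}$. Also, $\hat Y-Y^0$ has rank at most $2R$. So $\hat S-S^0$ has rank at most $4R$ and operator norm at most $\|S^0\|_{op}$. Thus
$$\|\hat S-S^0\|_*\le4R\|S^0\|_{op}.$$

**Step 3: Upper bound.** Every $H\in\mathcal H$ has $\|H\|_{1,1}\le a$ and $\|H\|_{op}\le a/N$. Split $\hat S-\Sigma^0$ into $S^0-\Sigma^0$ and $\hat S-S^0$. By (A.2),
$$\sup_{\mathcal C}|\Phi-\Phi^0|\le\xi,\qquad \xi=4a\|S^0-\Sigma^0\|_{\max}+\frac{16a\kappa R}{N}\|S^0\|_{op}.$$
Since $\Phi(\hat\Gamma)\le\Phi(\Gamma)$, Inequality (A.5) gives $\|\hat\Gamma-\Gamma\|_F^2/N\le2a\xi$.

For $T\ge\log N$, standard bounds for Gaussian sample covariances (Wainwright, 2019, Ch. 6) give a universal $c$ such that
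$$\mathbb E\|S^0-\Sigma^0\|_{\max}\le c\|\Sigma^0\|_{op}\sqrt{\frac{\log N}{T}},\qquad \mathbb E\|S^0\|_{op}\le c\|\Sigma^0\|_{op}\Big(1+\frac NT\Big).$$
Finally, $B^{-1}=\Omega E^{-1}$ implies $\|\Sigma^0\|_{op}\le\kappa^2/(1-\bar\beta)^2$. This proves Part [1].

**Step 4: A large family of networks.** The two models in Theorem 3[2] have identical Gaussian distributions. They force a risk of at least $\bar\beta^2R/(2N)$. It remains to obtain the other term, and for this we set $\eta=0$.

Let $h=c_0\sqrt{\log N/T}$, where $c_0\le\bar\beta$ is chosen below. Put $k=\lfloor\bar\beta/h\rfloor$ and $m=\lfloor N/(2k)\rfloor$. Then $kh\ge\bar\beta/2$. For large $N$, we also have $m\ge N^{\delta/3}$ and $km\ge N/4$.

Form $k$ left blocks and $k$ right blocks of $m$ agents each, and leave any other agents isolated. Join every left block to every right block by a perfect matching, with weight $h$ in both directions. The resulting network is symmetric, belongs to $\mathcal G$, and has $n=k^2m$ edges.

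There are $(m!)^{k^2}\ge(m/3)^n$ such networks. At most $2^nm^{n/2}$ of them share $n/2$ or more edges with a given one: choose the shared edges, and then the remaining right endpoints. Greedy selection therefore gives, for large $N$, a family of
$$J\ge(\sqrt m/6)^n\ge m^{n/4}$$
networks with pairwise squared distances at least $2nh^2$.

**Step 5: Lower bound.** Each of these networks has eigenvalues $\gamma_l\in[-\bar\beta,\bar\beta]$ with $\sum_l\gamma_l^2=2nh^2$. The Kullback–Leibler divergence of its data distribution from that of the empty network is
$$\frac T2\sum_l\Big[(1-\gamma_l)^{-2}-1+2\log(1-\gamma_l)\Big]\le c_3Tnh^2=c_3c_0^2\,n\log N,$$
where $c_3$ depends only on $\bar\beta$. We have $\log J\ge\delta n\log N/12$. Choose $c_0$ with $c_3c_0^2\le\delta/48$, so that every divergence is at most $\frac14\log J$.

By Fano's inequality (Wainwright, 2019, Ch. 15), any rule for choosing among the $J$ networks errs with average probability at least $3/4-\log2/\log J\ge1/2$. Apply this to the network nearest $\check\Gamma$. An error implies $\|\check\Gamma-\Gamma\|_F^2\ge nh^2/2$. The worst-case risk is therefore at least
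$$\frac{nh^2}{4N}\ge\frac{kh^2}{16}\ge\frac{\bar\beta h}{32}.$$
The larger of the two lower bounds is at least their average, which proves Part [2]. □
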